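# Persistent Monitoring Without an Optimal Loop: Quasi-Periodic Optima for a Positive-Measure Set of Two-Target Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that monitors two separated targets so as to minimize the long-run average error of their Kalman–Bucy filters. Such problems are routinely posed over periodic trajectories. We prove that the periodic problem has no solution for a set of target models of positive Lebesgue measure. This holds in every environment with uniform sensing on the target regions and a drift satisfying a reachability assumption. It also holds with isotropic sensing, no drift and a straight route between the targets. For every $d\ge1$, in a suitable state dimension, there is a positive-measure set of stable, observable models with two properties. A globally optimal trajectory has quasi-periodic visit durations with $d$ independent frequencies. The best loop of period at most $T$ exceeds the optimal cost by $T^{-2-2/d}$, up to constant and logarithmic factors.

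## I. Introduction

In persistent monitoring (PM), a mobile sensor keeps estimates of several evolving states accurate over an unbounded horizon. A standard formulation models each target as a stochastic linear system and minimizes the average trace of the filter covariances. To make this tractable, one usually searches for a closed trajectory, or *loop*, that is repeated forever [1]–[4]. Hall, Cassandras and Andersson [1] start from an optimal loop in a partitioned environment. They decompose it into a visiting sequence of unknown finite length, monitoring durations and connecting paths, and they optimize the durations.

This paper asks whether an optimal loop exists. The usual justification for loops is an approximation theorem: periodic schedules come arbitrarily close to the optimal cost [5]. That theorem does not say whether the optimum is attained.

Earlier results give some reason to expect attainment, at least for almost all data. For sensors that transmit local estimates in discrete time, scheduling reduces to a finite decision process [6]. The threshold policies for a scalar Kalman filter generate mechanical words [7]. These can be aperiodic, but through a mode-locking mechanism in which aperiodicity is the exceptional case. In ergodic optimization, Hunt and Ott [8] conjectured that optimal orbits of chaotic systems are periodic for almost all parameters, and Contreras [9] proved generic periodicity for expanding maps. Without travel times, the optimum may require arbitrarily fast switching [10], but separated targets rule this out.

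We show that this expectation is false for PM, already with two targets, where the visiting order is forced. The optimal agent keeps alternating between the targets, but the sequence of visit durations never becomes periodic. We know of no earlier positive-measure result of this kind for PM. The contributions are:

- a proof that, in two classes of environments and in suitable state dimensions, the periodic problem of [1] has no minimizer on a positive-measure set of models;
- globally optimal trajectories for these models, with any prescribed number of independent frequencies;
- the exact exponent at which loops approach the optimal cost for these models.

The proof borrows from the theory of incommensurate crystals [11] and from the principle that KAM tori minimize action [12]. Our KAM step adapts the Lagrangian method of Salamon and Zehnder [13] and Levi and Moser [14], which de la Llave [15] extended to long-range chains. We prove the version we need. The main new step is to make the Kalman–Bucy cost reproduce the energy of such a chain, with error bounds that cover every competing trajectory.

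Sec. II states the problem and Sec. III reduces trajectories to sequences of durations. Sec. IV gives the main theorem. Sec. V describes the construction, Sec. VI proves optimality, and Sec. VII concludes. The appendices prove the three statements of Sec. V.

## II. Problem Formulation

We use the setting of [1] with two targets. A compact planar mission space is partitioned into polygons. The agent obeys $\dot a=f(a)+u$ with $\|u\|_2\le1$, where the drift $f$ is bounded and piecewise smooth. Target $i\in\{1,2\}$ is located at $p_i$ in the region $S_i$. Its filter covariance satisfies

$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i^\top+Q_i-g_i(t)\,\Omega_iH_i^\top R_i^{-1}H_i\Omega_i, \tag{1}$$

where $g_i(t)=\gamma_i(a(t))^2$ and $\gamma_i$ is the sensing quality function.

A *model* is a tuple $(A_i,Q_i,H_i,R_i)_{i=1,2}$ with $Q_i,R_i\succ0$. Models of given dimensions form an open subset of a Euclidean space, which carries Lebesgue measure. A model is *stable* if both $A_i$ are Hurwitz, and *observable* if both pairs $(A_i,H_i)$ are.

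The cost of a trajectory is

$$J(a)=\liminf_{T\to\infty}\frac1T\int_0^T\big(\operatorname{tr}\Omega_1+\operatorname{tr}\Omega_2\big)\,dt .$$

Let $J^*$ be its infimum over all trajectories, and let $J_T$ be its infimum over loops of period at most $T$. For the models below, $J$ does not depend on the initial covariances. The periodic problem of [1] is then the minimization of $J$ over all loops.

**Assumption 1.** The environment is of one of the following kinds.

- **(A) Uniform sensing.** The closed regions $S_1,S_2$ are disjoint, and $\gamma_i$ is the indicator of $S_i$. A fastest trajectory exists from $S_1$ to $S_2$, and also from $S_2$ to $S_1$. For some $\tau$, any two points of $S_i$ can be joined within $S_i$ in any prescribed time of at least $\tau$.
- **(B) Isotropic sensing.** The drift vanishes, and the agent may travel along the segment $[p_1,p_2]$. Moreover $\gamma_i(a)=\bar\gamma_i(\|a-p_i\|)$, where $\bar\gamma_i$ is nonincreasing, $\bar\gamma_i(0)=1$, and $\bar\gamma_i$ vanishes beyond a radius $\rho_i$. The radii satisfy $\rho_1+\rho_2<\|p_1-p_2\|$.

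For example, (A) holds for three rectangles in a row, with uniformly sensed targets in the outer two and constant drifts of norm less than one.

## III. Decomposition into Visits

### 1) Schedules

The *sensing set* of target $i$ is $S_i$ in case (A), and the closed disc of radius $\rho_i$ about $p_i$ in case (B). Let $\delta>0$ be the least travel time between the two sensing sets. We define arrival and departure profiles $g_i^\pm$ as follows.

In case (A), $g_i^-=1$, and $g_i^+$ jumps from $0$ to $1$ at the minimum travel time from the other region to $S_i$. In case (B),

$$g_i^+(t)=\bar\gamma_i\big((\|p_1-p_2\|-\rho_{3-i}-t)_+\big)^2,\qquad g_i^-(t)=\bar\gamma_i\big((\rho_i-t)_+\big)^2 .$$

In both cases $g_i^+=0$ on $[0,\delta)$. We fix $\tau$ large enough that all profiles equal $1$ on $[\tau,\infty)$.

A *visit* of duration $x\ge\delta$ to target $i$ has the signals $g_i(t)=\min\{g_i^+(t),g_i^-(x-t)\}$ and $g_{3-i}(t)=0$ for $0\le t\le x$. A *schedule* is a sequence of visits to alternating targets. Visit $k$ occupies $[t_{k-1},t_k]$ and has duration $x_k$. *Parking* means $g_i\equiv1$ and $g_{3-i}\equiv0$.

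**Lemma 1.** Every schedule with all durations at least $2\tau$ is realized by a trajectory. Conversely, on any bounded time interval, the signals of a trajectory are bounded above almost everywhere by those of a schedule. The signals of a loop are bounded above by those of a periodic schedule with the same period, or by parking.

*Proof.* For realization in case (A), use the fastest crossings and join their endpoints inside the regions. In case (B), shuttle along the segment at full speed and wait at the $p_i$.

For the converse, let the $t_k$ be the last instants in one sensing set before entry into the other. During visit $k$ the other target is not sensed. The bounds by $g_i^\pm$ follow from the minimum travel time in case (A), and from the speed limit in case (B). On a bounded interval, extend the first and last visits by $\tau$. A loop that misses one sensing set is dominated by parking. ∎

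By the Riccati comparison theorem [16, Ch. 4], increasing $g_i$ decreases $\Omega_i$ in the semidefinite order. Lower bounds for schedules and parking therefore apply to trajectories.

### 2) The cost of a visit

A visit of duration at least $2\tau$ loses the sensing time

$$\Delta_i=\int_0^\infty(2-g_i^+-g_i^-)\,dt .$$

Given a small $\eta>0$, choose the time unit so that $\Delta_1+\Delta_2=2\eta$. Then $\delta$ and $\tau$ are fixed multiples of $\eta$. Changing the time unit multiplies $A_i,Q_i,R_i^{-1}$ by a common constant and affects none of our conclusions.

For a stable model define $G_i,\Sigma_i,L_i,s_i$ by

$$H_i^\top R_i^{-1}H_i=\eta G_i,\quad A_i\Sigma_i+\Sigma_iA_i^\top=-Q_i,\quad A_i^\top L_i+L_iA_i=-I,\quad s_i=\operatorname{tr}(L_i\Sigma_iG_i\Sigma_i).$$

Dropping the index and writing $\Omega=\Sigma-\eta Y$, we obtain from (1)

$$\dot Y=AY+YA^\top+g\,(\Sigma-\eta Y)G(\Sigma-\eta Y). \tag{2}$$

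In our models, $A$ is close to a diagonal matrix with entries at most $-1/2$, and $\eta$ is chosen small after $A,\Sigma,G$. Then (2) has an invariant ball, of radius independent of $\eta$, on which it contracts at rate $1/2$ in the Frobenius norm. Every covariance trajectory enters this ball, because $0\preceq\Omega(t)\preceq\Sigma+o(1)$.

Initial conditions therefore change the accumulated cost by only $O(1)$. By truncating a trajectory and repeating a dominating schedule, we see that $J^*$ is at least the infimum of the costs of periodic schedules. Likewise, the cost of parking is a limit of costs of periodic schedules with two visits, of durations $1$ and $x\to\infty$.

Differentiating $\operatorname{tr}(LY)$ gives

$$\operatorname{tr}\Omega=\operatorname{tr}\Sigma+\eta\tfrac{d}{dt}\operatorname{tr}(LY)-\eta gs+\eta^2g\big[2\operatorname{tr}(L\Sigma GY)-\eta\operatorname{tr}(LYGY)\big].$$

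Given a constant $J_0$, assign to visit $k$, made to target $i$, the cost

$$c_k=\frac{\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2-J_0}{\eta^2}\,x_k+\int_{t_{k-1}}^{t_k}g_i\Big[-\frac{s_i}{\eta}+2\operatorname{tr}(L_i\Sigma_iG_iY_i)-\eta\operatorname{tr}(L_iY_iG_iY_i)\Big]dt. \tag{3}$$

For a schedule with bounded durations we then have

$$J=J_0+\eta^2\liminf_{N\to\infty}\frac{c_1+\dots+c_N}{x_1+\dots+x_N}. \tag{4}$$

## IV. Quasi-Periodic Optimal Trajectories

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$.

**Theorem 1.** *For every $d\ge1$ there is an integer $m$ such that the following holds in every environment satisfying Assumption 1. Among the models with $2m$ states and $m$ outputs per target, there is a set of positive Lebesgue measure, consisting of stable and observable models, for each of which:*

1. *The optimal cost $J^*$ is attained by a trajectory that alternates between the targets with durations*
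$$(x_{Kk+1},\dots,x_{Kk+K})=\mathcal X(k\omega),\qquad k=0,1,2,\dots$$
*Here $K=6d$, the map $\mathcal X:\mathbb T^d\to(0,\infty)^K$ is a real-analytic embedding, and the sequence $k\omega$ is dense in $\mathbb T^d$.*

2. *There are constants $C_1,C_2>0$ such that, for all large $T$,*
$$C_1\,T^{-2-2/d}(\log T)^{-4}\le J_T-J^*\le C_2\,T^{-2-2/d}(\log T)^{4d}.$$

*In particular, every loop is strictly worse than some other loop, and the periodic problem has no minimizer.*

**Remark 1 (Interpretation of positive measure).** The measure is taken in the space of all matrix entries of both targets. Random perturbation of the data therefore does not restore an optimal loop almost surely. By the Lebesgue density theorem, there are open balls of models in which more than 99% of the volume has the stated properties.

**Remark 2 (Length of good loops).** For these models, the period needed to come within $\beta$ of the optimum is $\beta^{-d/(2d+2)+o(1)}$ as $\beta\to0$. The exponent approaches $1/2$ as $d$ grows.

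**Remark 3 (Scope).** The constructed targets are weakly observed, and their visits are long compared with the travel time. We do not estimate $m$, the measure of the set, or $C_1$. The theorem makes no claim about scalar targets.

## V. Constructing the Targets

From now on, $C$ and $\kappa$ denote large and small positive constants that depend only on $d$, unless stated otherwise.

### 1) An energy with quasi-periodic minimizers

For a $C^1$ function $V$ on $[0,\infty)$ that decays exponentially together with $V'$, set

$$e_k[V]=\sum_{j\ge1}(-1)^{j+1}V(t_k-t_{k-j})=-\int_{I_k}V'(t_k-t)\,dt, \tag{5}$$

where $I_k=[t_{k-2},t_{k-1}]\cup[t_{k-4},t_{k-3}]\cup\cdots$. Thus $|e_k[V]|\le\|V'\|_{L^1}$, however short the visits are.

Let $K=6d$ and $n=4d$. Choose $\ell_1,\dots,\ell_K\in(1,1+\frac1{8n})$ linearly independent over $\mathbb Q$, with indices taken modulo $K$. Different multisets of at most $n$ of these numbers have different sums. Choose $\varrho<\frac1{8n}$ so that the intervals of radius $2n\varrho$ about these sums are disjoint.

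A *lap* consists of $K$ consecutive visits which, together with one more visit on each side, have durations within $\varrho$ of $\ell_0,\dots,\ell_{K+1}$, read forward or backward in time. There are four *types* of lap, determined by the reading direction and by the target whose visit corresponds to $\ell_1$. Distinct laps are disjoint, and adjacent laps have the same type. We list laps in their reading direction.

Write the durations of a lap as $\ell_j+\varrho X_j/10$. Put $z_j=X_{2j-1}+e^{\mathrm i\pi/3}X_{2j}$, and split $(z_1,\dots,z_{3d})$ into three consecutive vectors $z^1,z^2,z^3\in\mathbb C^d$. For a lap $X$ followed by a lap $X'$, and for $q\in\mathbb T^d$, define

$$\begin{aligned}
F^\circ(X)&=\sum_{j=1}^d(|z^1_j|^2-1)^2+\|z^2-z^1\|^2+\|z^3-z^2\|^2,\\
F_q(X,X')&=F^\circ(X)+F^\circ(X')+\|z'^1-e^{\mathrm iq}z^3\|^2 .
\end{aligned}$$

Products of vectors are componentwise. A sequence of laps has zero energy exactly when it rotates by $q$ on the torus $\{F^\circ=0\}$.

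Near this torus we use coordinates $w=(\theta,y)\in\mathbb T^d\times\mathbb R^{5d}$, defined by $z^l=e^{\mathrm i\theta}(1+y^l)$ with $y^1\in\mathbb R^d$ and $y^2,y^3\in\mathbb C^d\cong\mathbb R^{2d}$. Then $F_q=F(y,\theta'-\theta-q,y')$ for an entire function $F$ with $F(0)=0$. For small real $y,y'$ and $\varphi\in[-\pi,\pi]^d$,

$$F(y,\varphi,y')\ge\kappa(|y|^2+|\varphi|^2+|y'|^2). \tag{6}$$

Fix $\sigma>0$ so that (6) holds for $|y|,|y'|<6\sigma$, and so that all $|X_j|<5$ on the complex domain

$$\mathcal W=\{|\operatorname{Im}\theta|<6\sigma,\ |y|<6\sigma\}.$$

A lap is *good* if it has coordinates with $|y|\le\sigma$. A visit is *bad* if it lies in no good lap.

**Lemma 2 (Energy).** There are a constant $b$ and $C^1$ functions $V_q$, affine in $(\cos q_j,\sin q_j)_{j\le d}$, such that $E_k=bx_k+e_k[V_q]$ has the following properties.

- **(a)** $V_q(0)$ is positive and independent of $q$. The function $V_q$ vanishes on $[n+\frac12,\infty)$. It is a polynomial within $j\varrho/2$ of each sum of $j\le n$ consecutive $\ell$'s.
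- **(b)** For every periodic sequence of positive durations, summing over one period,
$$\sum_kE_k\ge\kappa\sum_{k\text{ bad}}(1+x_k)+\sum_{\text{adjacent good laps}}F_q .$$
- **(c)** If no visit is bad, then $\sum E_k=\sum F_q+O(1)$ over any number of consecutive laps. In the periodic case there is equality over a period.

The proof is in Appendix A.

### 2) Realizing the energy as a filtering cost

**Proposition 1 (Realization).** For every $\varepsilon>0$ there is an $m$, depending only on $d$ and $\varepsilon$, with the following property. Under Assumption 1 there are $x_{\min}\in(0,\frac12)$, a value of $\eta$ for which $2\tau<x_{\min}$, constants $J_0(q)$, and an analytic family $\mathfrak m(q)$, $q\in\mathbb T^d$, of stable observable models with $2m$ states and $m$ outputs per target. For all sufficiently small perturbations $\Xi$ of the matrix entries, the model $\mathfrak m(q)+\Xi$ satisfies:

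- **(a)** Every periodic schedule can be replaced, at no greater cost, by parking or by a schedule with the same period and all durations at least $x_{\min}$.
- **(b)** If all durations are at least $x_{\min}$, then $c_k=E_k+r_k+B_k-B_{k-1}$. Here $r_k$ and $B_k$ are functions of the visited target and of $x_k,x_{k-1},\dots$, and $B_k$ is bounded. Moreover,
$$|r_k(x)|\le\varepsilon(1+|x_k|),\qquad |r_k(x)-r_k(x')|\le\varepsilon e^{-j/8}. \tag{7}$$
The second bound holds when $x,x'$ share their latest $j\ge1$ durations and these have modulus in $[\frac12,2]$.
- **(c)** The remainder $r_k$ extends holomorphically to $|\operatorname{Im}q|<1$. It also extends, jointly in $q$ and any finite set of durations, to complex sequences within $\varrho/2$ of the forward or backward pattern $\ell$. The bounds (7) hold for these extensions. The ratio $r_k/(1+|x_k|)$ is continuous in $\Xi$, uniformly in $x$ and $q$.

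The proof is in Appendix B.

### 3) Persistence of the minimizers

An *interaction* $\Phi=(\Phi_j)_{j\ge0}$ consists of holomorphic functions $\Phi_j$ on $\mathcal W^{j+1}$, real on real arguments, with

$$\|\Phi\|=\sum_j(j+1)^4\sup|\Phi_j|<\infty .$$

For a finite sequence $w_1,\dots,w_N$, let $\Phi[w]$ be the sum of all $\Phi_j$ over all windows of $j+1$ consecutive entries. For an $N$-periodic sequence, we sum over the windows that start in one period. We regard $F_q$ as an interaction with only the term $j=1$.

Write $\|\cdot\|_{\mathbb T}$ for the distance to zero on a torus. Let $D$ be the compact set of $\omega\in\mathbb T^d$ such that

$$\|l\cdot\omega\|_{\mathbb T}\ge\frac{\kappa_0}{|l|^{d+1}}\quad(0\ne l\in\mathbb Z^d),\qquad \|N\omega\|_{\mathbb T}\ge\frac{\kappa_0}{N^{1/d}\log^2(2N)}\quad(N\ge1). \tag{8}$$

By a union bound, we can fix $\kappa_0>0$ so that $D$ has normalized measure at least $0.9$.

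**Proposition 2 (Persistence).** Let $\varepsilon$ be small in terms of $d$. Let $P(q)$ be interactions with

$$\|P(q)\|\le\varepsilon,\qquad \|P(q)-P(q')\|\le\sqrt\varepsilon\,\|q-q'\|_{\mathbb T}.$$

There is a set of *tuned* values of $q$, of normalized measure at least $0.8$, for each of which the following holds. There are $\omega\in D$, a number $\bar a$, and an analytic map $\psi(\theta)=(\theta,0)+h(\theta)$ with $|h|\le C\sqrt\varepsilon$ on $|\operatorname{Im}\theta|<4\sigma$. Write good laps as $w_k=\psi(\theta_k)+(0,y_k)$, and set

$$v_k=(\theta_{k+1}-\theta_k-\omega,\ y_k),$$

with the first component taken in $[-\pi,\pi]^d$. Then $\Phi=F_q+P(q)$ satisfies:

- **(a)** For $N$-periodic sequences, $\ \kappa\sum|v_k|^2\le\Phi[w]-N\bar a\le C\sum|v_k|^2$.
- **(b)** For sequences of length $N$, $\ \Phi[w]-N\bar a\ge-C\sqrt\varepsilon$. If $w_k=\psi(\theta+k\omega)$, then $|\Phi[w]-N\bar a|\le C\sqrt\varepsilon$.

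If $P$ depends continuously on a further parameter in a compact set, the set of tuned pairs is compact.

The proof is in Appendix C.

## VI. Global Optimality

*Proof of Theorem 1.* Apply Proposition 1 with $\varepsilon$ small in terms of $d$, and fix $\Xi$ in a small closed ball. Define

$$\mu(q)=\inf\frac{\sum(E_k+r_k)}{\sum x_k},$$

where the infimum runs over periodic schedules with durations at least $x_{\min}$. These schedules are realizable. By Sec. III and Proposition 1(a), we have $J^*=J_0+\eta^2\mu$.

*Step 1: regularity of $\mu$.* Lemma 2(b) and (7) give

$$\sum(E_k+r_k)\ge\frac\kappa2\sum_{k\text{ bad}}(1+x_k)-3\varepsilon\sum x_k. \tag{9}$$

For an upper bound, take $y_k=0$ and rotate $\theta_k$ by a rational frequency close to $q$. Together these give $|\mu|\le C\varepsilon$.

By (9), we may restrict the infimum to schedules with at most $C$ visits per unit time. This class does not depend on $q$. Each of its ratios has second derivatives in $q$ bounded by $C$, by (5) and Cauchy's estimate. Thus $\mu$ is semiconcave: at every $q$ there is a vector $\zeta$ such that

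$$\mu(q+\nu)\le\mu(q)+\zeta\cdot\nu+C|\nu|^2\quad\text{for all }\nu.$$

Taking $\nu=-\zeta/(2C)$ and using $|\mu|\le C\varepsilon$ gives $|\zeta|\le C\sqrt\varepsilon$. Hence $\mu$ is $C\sqrt\varepsilon$-Lipschitz.

*Step 2: the interactions.* Fix a type of lap. Let $r^{(j)}$ be the sum of $r_k$ over a lap, computed from that lap and the $j$ laps preceding it in time, with all earlier laps replaced by $w=(0,0)$. Define

$$P_0=r^{(0)}-\mu\cdot(\text{duration of the lap}),\qquad P_j=r^{(j)}-r^{(j-1)}\quad(j\ge1).$$

By (7), $\sup|P_j|\le C\varepsilon e^{-j/8}$. Thus $\|P\|\le C\varepsilon$. By Step 1 and Cauchy's estimate, $P$ is $C\sqrt\varepsilon$-Lipschitz in $q$. Proposition 2 therefore applies, with a constant multiple of $\varepsilon$.

The values of $q$ tuned for all four types have measure at least $0.2$ for every $\Xi$. The corresponding pairs $(q,\Xi)$ form a compact set. By Fubini's theorem, some $q$ is tuned for all four types for a positive-measure set of $\Xi$. We show that the resulting models $\mathfrak m(q)+\Xi$ have the stated properties.

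*Step 3: comparison with every periodic schedule.* Consider a periodic schedule with durations at least $x_{\min}$. Its *excess* is

$$\mathcal S=\sum(E_k+r_k-\mu x_k)\ge0 .$$

If no visit is bad, the period consists of $N$ laps of one type, and $\mathcal S=\Phi[w]$. Hence

$$N\bar a+\kappa\sum|v_k|^2\le\mathcal S\le N\bar a+C\sum|v_k|^2. \tag{10}$$

Otherwise, split the good laps into maximal runs. There are at most as many runs as bad visits. By (7), the sum of $r_k-\mu x_k$ over a run differs from $P[w]$ by $O(\varepsilon)$. Each bad visit contributes at least $-C\varepsilon(1+x_k)$ to that sum. Lemma 2(b) and Proposition 2(b) now give

$$\mathcal S\ge\frac\kappa2\sum_{k\text{ bad}}(1+x_k)+\sum_{\text{runs}}N_{\rm run}\,\bar a_{\rm run}, \tag{11}$$

since the loss $C\sqrt\varepsilon$ per run is absorbed by the bad visits.

Apply (10) with $y_k=0$ and rational frequencies tending to $\omega$. This shows that $\bar a\ge0$ for each type. If all four values were positive, (10) and (11) would bound $\mathcal S/\sum x_k$ below by a positive constant, contradicting the definition of $\mu$. So some type has $\bar a=0$.

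For this type, the laps $\psi(k\omega)$ form a realizable schedule. Its cost is $J^*$ by (4), Lemma 2(c) and Proposition 2(b). This proves statement 1, after replacing $\omega$ by $-\omega$ for a backward type.

*Step 4: the rate.* Consider a loop of period at most $T$, and apply Lemma 1 and Proposition 1(a). There are three cases.

- The result is parking. Applying (11) to its two-visit approximations gives a cost of at least $J^*+\eta^2\kappa/2$.
- The result has a bad visit. Then (11) gives a cost of at least $J^*+\eta^2\kappa/(2T)$.
- The result consists of $N\le T$ good laps. The first components of the $v_k$ sum to $-N\omega$ modulo $2\pi$, so $\sum|v_k|^2\ge\|N\omega\|_{\mathbb T}^2/N$.

In the last case, (8) and (10) give

$$J-J^*\ge\eta^2\kappa\,\frac{\|N\omega\|_{\mathbb T}^2}{NT}\ge C_1T^{-2-2/d}(\log T)^{-4}.$$

For the upper bound, use a type with $\bar a=0$. Dirichlet's theorem gives $1\le N\le T/(2K)$ with $\|N\omega\|_{\mathbb T}\le CT^{-1/d}$. By (8), $N\ge\kappa T(\log T)^{-2d}$. Choose $\omega'$ with $N\omega'=0$ in $\mathbb T^d$ and $|\omega'-\omega|=\|N\omega\|_{\mathbb T}/N$. The laps $\psi(k\omega')$ form a loop of period at most $T$. By (10), its cost exceeds $J^*$ by at most

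$$C\eta^2|\omega'-\omega|^2\le C_2T^{-2-2/d}(\log T)^{4d}. \qquad ∎$$

## VII. Conclusion and Future Work

Under Assumption 1, optimal loops fail to exist on a positive-measure set of two-target models of suitable dimension. For these models an optimal trajectory is described by a function on a torus, and loops approach its cost at a sharp polynomial rate. This suggests optimizing Fourier coefficients and frequencies of the durations as an alternative to lengthening the visiting sequence.

Two questions remain open. One is the smallest state dimension in which the phenomenon occurs. The other is whether it occurs with many scalar targets, where the geometry would have to supply the interactions that we obtained from the target dynamics.

## Appendix A. Proof of Lemma 2

We build $V_q$ from four functions. Sums run over one period.

*Excluding short visits.* Let $U_0(t)=(0.8-t)_+^2$. It is convex and nonincreasing, and $I_k\cup I_{k-1}=(-\infty,t_{k-1}]$. Thus (5) gives

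$$e_k[U_0]+e_{k-1}[U_0]\ge U_0(x_k).$$

*Selecting the durations.* Choose a smooth $\chi\ge0$ that vanishes within $\varrho/2$ of each $\ell_j$, is at least $1$ at distance $\varrho$ or more from all of them, and equals $t$ for $t\ge3/2$. Set $U_1(t)=\chi(t)-t$.

If $x_{k-1}+x_k\ge3/2$, then $x_k+e_k[U_1]=\chi(x_k)$. Otherwise the two sides differ by at most $C$, and $U_0(x_{k-1})+U_0(x_k)\ge1/400$. For a large constant $\Lambda_0$, therefore,

$$\sum\big(x_k+e_k[U_1+\Lambda_0U_0]\big)\ge\sum\chi(x_k). \tag{12}$$

A duration $x$ that is not within $\varrho$ of any $\ell_j$ has $\chi(x)\ge(1+x)/3$.

*Selecting their order.* Choose a smooth $U_2$ such that:

- $U_2=-1$ within $2\varrho$ of each $\ell_i+\ell_j$ with $j-i\not\equiv\pm1$;
- $U_2=1$ within $3\varrho$ of each sum of three $\ell$'s whose indices are not three consecutive residues;
- $U_2=0$ outside the intervals of radius $2n\varrho$ about these sums.

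If each of $x_{k-3},\dots,x_k$ is within $\varrho$ of some $\ell_j$, then

$$e_k[U_2]=-U_2(x_{k-1}+x_k)+U_2(x_{k-2}+x_{k-1}+x_k)\in\{0,1,2\}.$$

Call $k$ *regular* if this hypothesis holds and $e_k[U_2]=0$. Along consecutive regular visits, the index of the nearby $\ell_j$ moves by $\pm1$ and never turns back. Hence every visit outside all laps is within $2K$ positions of an irregular visit. A visit longer than $2$ is itself irregular.

By (12), for large $\Lambda_1$ the quantity $\Pi_k=e_k[U_2]+\Lambda_1(x_k+e_k[U_1+\Lambda_0U_0])$ satisfies

$$\sum\Pi_k\ge\kappa\sum_{k\text{ in no lap}}(1+x_k).$$

It vanishes identically on sequences without bad visits.

*Producing $F_q$.* Along a run of laps, each lap contributes $2F^\circ$ and one coupling term to $\sum F_q$. Number the $X_j$ consecutively across laps and let $X_{i:l}=X_i+\dots+X_l$, with empty sums equal to zero. We use the identities

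$$\begin{aligned}
2X_iX_l&=X_{i:l}^2-X_{i+1:l}^2-X_{i:l-1}^2+X_{i+1:l-1}^2\qquad(i<l),\\
2|z_j|^4&=X_{2j-1}^4+X_{2j}^4+(X_{2j-1}+X_{2j})^4 .
\end{aligned}$$

They express the contribution of a lap as a sum of univariate polynomials. Each is evaluated at a sum of $j\le2d+2\le n$ consecutive durations, and its coefficients are affine in $\cos q$ and $\sin q$.

Since $n<K$, different arcs of the pattern have different nominal sums. Choose a smooth $U_{3,q}$ that equals $(-1)^{j+1}$ times the relevant polynomial within $j\varrho$ of each such sum, and vanishes outside the intervals of radius $2n\varrho$. Over a maximal run of laps, in either direction, $\sum e_k[U_{3,q}]=\sum F_q+O(1)$. There is no error if laps fill the period.

Finally set

$$V_q=U_{3,q}+\Lambda_2(U_2+\Lambda_1U_1+\Lambda_1\Lambda_0U_0),\qquad b=\Lambda_1\Lambda_2 .$$

Properties (a) and (c) follow from the construction. Since $e_k[U_{3,q}]$ is bounded, a large $\Lambda_2$ gives

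$$\sum E_k\ge\sum_{k\text{ in no lap}}(1+x_k)+\sum_{\text{adjacent laps}}F_q .$$

A lap that is not good has $F^\circ\ge\kappa$. It is adjacent either to another lap, in which case that pair contributes at least $\kappa$, or to a visit in no lap. This proves (b). ∎

## Appendix B. Proof of Proposition 1

Constants in this appendix may depend on the environment and on the matrices being constructed. In $\mathfrak m(q)$ both targets have the same matrices. Let $W$ be the exponentially decaying function with

$$W''(t)=\operatorname{tr}\big(L\Sigma G\,e^{At}\Sigma G\Sigma\,e^{A^\top t}\big).$$

Let $\mathcal Z\subset\mathbb C$ be the union of $[0,\infty)$, the half-plane $\operatorname{Re}t\ge n+\frac12$, and the closed discs of radius $j\varrho/2$ about the sums of $j\le n$ consecutive $\ell$'s. Extend $V_q$ by its polynomials on the discs and by zero on the half-plane.

**Claim 1.** For every $\varepsilon'>0$ there are matrices $A,\Sigma,G$, holomorphic in $|\operatorname{Im}q|\le1$, such that $s=V_q(0)/2$ and $\hat V_q=4W$ satisfies

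$$|\hat V_q(t)-V_q(t)|\le\varepsilon'e^{-\operatorname{Re}t}\quad(t\in\mathcal Z),\qquad\int_t^\infty|\hat V_q'-V_q'|\le\varepsilon'e^{-t}\quad(t\ge0). \tag{13}$$

The matrix $A$ is constant and diagonal, with entries at most $-1/2$. For real $q$ these matrices come from a stable observable model with $2m$ states and $m$ outputs, where $m$ depends only on $d$ and $\varepsilon'$.

*Proof.* Mergelyan's theorem [17, Thm. 20.5] concerns a compact planar set with connected complement. It states that every continuous function on the set that is holomorphic in its interior is a uniform limit of polynomials.

The closure of the image of $\mathcal Z$ under $t\mapsto e^{-t}$ is such a set, since it consists of disjoint Jordan domains strung along a segment. Apply the theorem to the coefficients of $1,\cos q_j,\sin q_j$ in $e^tV_q'(t)$. By conjugation symmetry, the polynomials can be taken real. Integrating from infinity gives a finite sum $\sum_{j\ge1}\beta_j(q)e^{-jt}$ that satisfies (13) with $\varepsilon'/2$.

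Write each $\beta_j$ as a difference of two functions with positive real part on $|\operatorname{Im}q|\le1$. It remains to realize $m$ terms $\pm\beta(q)e^{-2\alpha t}$ with $\alpha\ge1/2$.

For one such term, take $\lambda>\alpha$ and $c=1\mp1$, and set

$$A=\begin{pmatrix}-\alpha&0\\0&-\lambda\end{pmatrix},\qquad \Sigma_0=\begin{pmatrix}1&-c/\lambda\\-c/\lambda&9/\lambda\end{pmatrix},\qquad H=(1\ \ \lambda).$$

The pair $(A,H)$ is observable. The matrix $Q_0=-A\Sigma_0-\Sigma_0A$ has positive diagonal and determinant $36\alpha-c^2(1+\alpha/\lambda)^2>0$. So $Q_0$ and $\Sigma_0$ are positive definite.

Put $\xi=\Sigma_0H^\top=(\pm1,\ 9-c/\lambda)^\top$, and take $\Sigma=a_1\Sigma_0$ and $G=a_2H^\top H$. Since $L=\operatorname{diag}(\frac1{2\alpha},\frac1{2\lambda})$, this block has

$$s=a_1^2a_2\,\xi^\top L\xi,\qquad W''(t)=a_1^3a_2^2\big(\pm e^{-\alpha t}+\lambda\xi_2e^{-\lambda t}\big)\Big(\frac{e^{-\alpha t}}{2\alpha}+\frac{\xi_2^2e^{-\lambda t}}{2\lambda}\Big).$$

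Choose $a_1,a_2$ so that

$$a_1^2a_2=\frac{V_q(0)}{2m\,\xi^\top L\xi},\qquad a_1^3a_2^2=2\alpha^3\beta .$$

They are holomorphic in $q$, and positive for real $q$. Now $4W$ equals $\pm\beta e^{-2\alpha t}$ plus two exponentials with rates at least $\lambda$ and coefficients $O(1/\lambda)$.

Both $s$ and $W$ add over direct sums. Taking the direct sum of the $m$ blocks, with $\lambda$ large, proves the claim. ∎

This defines $\mathfrak m(q)$, with $Q=a_1Q_0$ and $R=1/(\eta a_2)$ in each block. We take $J_0=2\operatorname{tr}\Sigma-\eta s-\eta^2(b+2W'(0))$. The remaining choices are made in the order $x_{\min}$, $\eta$, and the bound on $\Xi$.

**Claim 2.** Property (a) holds for some $x_{\min}$ independent of small $\eta$.

*Proof.* By (3), the cost accumulated over a period $T$ has the form

$$\text{const}\cdot T+\frac s\eta\int_0^T(1-g_1-g_2)\,dt+\mathcal N(g_1,g_2).$$

By the contraction of (2), $\mathcal N$ is Lipschitz in $L^1$. Its Lipschitz constant $C'$ is independent of $T$ and of small $\eta$, provided $\Xi$ is small enough that $|s_i-s|\le\eta$.

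Call a visit *short* if it lasts less than $x_{\min}$, and suppose $2\tau<x_{\min}$. Absorb each maximal cluster of $j$ short visits into the preceding long visit. Fuse the result with the following visit if they serve the same target. If all visits are short, or only one visit remains, use parking.

Each short visit loses at least $\delta$ of sensing time, and each long visit loses exactly $\Delta_i$. So the middle term decreases by at least $js\delta/\eta$ per cluster. The signals change in $L^1$ by at most $2(jx_{\min}+2\tau)\le4jx_{\min}$. Since $\delta/\eta$ is constant, any $x_{\min}<\min\{\frac12,\,s\delta/(4C'\eta)\}$ suffices. ∎

**Claim 3.** Properties (b) and (c) hold.

*Proof.* Let $c_k^0$ be the limit of (3) as $\eta\to0$, with $\Xi=0$ and the durations fixed. In this limit, (2) is linear and the $g_i$ are the indicators of the visits. For $t$ in visit $k$, variation of constants gives

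$$\operatorname{tr}(L\Sigma GY(t))=-W'(0)+\sum_{j\ge1}(-1)^{j+1}W'(t-t_{k-j}).$$

The integral of this expression over the visit is $-W'(0)x_k-W(0)+e_k[W]+e_{k-1}[W]$. Therefore

$$c_k^0=s\frac{\Delta_i}\eta-\frac{\hat V_q(0)}2+bx_k+\frac{e_k[\hat V_q]+e_{k-1}[\hat V_q]}2 ,$$

where $\Delta_i/\eta$ does not depend on $\eta$. Set $B_k=\frac s2(\Delta_i/\eta-1)-\frac12e_k[\hat V_q]$. Since the targets alternate and $\Delta_1+\Delta_2=2\eta$, the identity in (b) holds with

$$r_k=\tfrac12\big(V_q(0)-\hat V_q(0)\big)+e_k[\hat V_q-V_q]+(c_k-c_k^0).$$

The first two terms satisfy (7) with an absolute multiple of $\varepsilon'$. For real durations this follows from (13) and the integral in (5). For complex durations it follows from (13) and the series in (5), whose arguments all lie in $\mathcal Z$.

To define $c_k$ for complex durations, integrate (2) for real time $\tau$ through the arrival profile, then along the complex segment of displacement $x_k-2\tau$, and then for real time $\tau$ through the departure profile. The middle segment has argument less than $\pi/6$ in absolute value. The invariant ball and the contraction at rate $1/2$ therefore persist, also for complex $q$. This defines a holomorphic extension.

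The profiles occupy time $O(\eta)$ per visit, and visits last at least $x_{\min}$. Contraction thus gives

$$|c_k-c_k^0|\le\varepsilon''(1+|x_k|),$$

where $\varepsilon''$ can be made arbitrarily small by choosing first $\eta$ and then $\Xi$ small. The same estimate of solution differences gives the uniform continuity in $\Xi$.

If two sequences share $j$ durations as in (b), contraction shows that their values of $c_k$, and of $c_k^0$, differ by at most $Ce^{-j/4}$. Taking the geometric mean of the two bounds, their values of $c_k-c_k^0$ differ by at most $C\sqrt{\varepsilon''}e^{-j/8}$. Choosing $\varepsilon'$ and then $\varepsilon''$ small proves (7). ∎

## Appendix C. Proof of Proposition 2

Symbols introduced here are local to this appendix. Let $\|\cdot\|_s$ be the supremum over $|\operatorname{Im}\theta|<s$, let $\langle\cdot\rangle$ be the average over $\mathbb T^d$, and let $\mathsf Tf(\theta)=f(\theta+\omega)$. For $\omega\in D$ and $\langle f\rangle=0$, Fourier expansion shows that $(\mathsf T^{\pm1}-1)u=f$ has a unique solution of zero mean, and

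$$\|u\|_{s-\delta}\le C\delta^{-C}\|f\|_s. \tag{14}$$

First consider $\Phi=F_\omega+P$ with $\omega\in D$ and $\|P\|$ small. For $\psi(\theta)=(\theta,0)+h(\theta)$, the sequences $\psi(\theta+k\omega)$ are critical for $\Phi$ exactly when

$$\mathcal E(h)(\theta):=\sum_j\sum_{i=0}^j\partial_i\Phi_j\big(\psi(\theta-i\omega),\dots,\psi(\theta+(j-i)\omega)\big)=0 .$$

Let $\Pi$ be the projection on the $\theta$-coordinates. Define

$$Z=\Big[\,D\psi\ \Big|\ \tbinom0I\Big],\qquad\mathcal D=(\mathsf T-1)\Pi+(I-\Pi),\qquad\mathcal D^*=(\mathsf T^{-1}-1)\Pi+(I-\Pi).$$

Claims 4 and 5 construct critical tori. Claim 6 selects the parameter $q$, and Claim 7 shows that the selected tori minimize.

**Claim 4.** Let $s\le5\sigma$, and let $\|P\|$, $\|h\|_s$ and $\|Dh\|_s$ be small. Then

$$Z^\top\mathcal E'(h)Z=\mathcal D^*\mathcal M\mathcal D+N_1\mathcal D+N_0,$$

where $N_0,N_1$ are matrix functions with $\|N_i\|_{s-\delta}\le C\delta^{-C}\|\mathcal E(h)\|_s$. If $\langle\Pi f\rangle=0$, the equation $\mathcal D^*\mathcal M\mathcal D\zeta=f$ has a unique solution with $\langle\Pi\zeta\rangle=0$, and $\|\zeta\|_{s-\delta}\le C\delta^{-C}\|f\|_s$.

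*Proof.* The operator $\mathcal C=Z^\top\mathcal E'(h)Z=\sum_{j\in\mathbb Z}C_j\mathsf T^j$ is symmetric for the pairing $\langle\zeta\cdot\zeta'\rangle$. By Cauchy's estimate, $\sum(1+j^2)\|C_j\|_s\le C$.

Differentiating $\mathcal E(h)$ in $\theta$ gives $\mathcal E'(h)D\psi=D\mathcal E(h)$. Hence

$$N_0:=\sum_jC_j\Pi=Z^\top[\,D\mathcal E(h)\mid0\,]$$

satisfies the required bound. Dividing each $\mathsf T^j-1$ by $\mathsf T-1$, we write $\mathcal C=\mathcal C_1\mathcal D+N_0$. Next write $\mathcal C_1=\sum\mathsf T^j\tilde C_j$ and divide on the left by $\mathsf T^{-1}-1$. This gives $\mathcal C_1=\mathcal D^*\mathcal M+N_1$ with $N_1=\Pi\sum\tilde C_j$. Each division costs one power of $|j|$, so $\mathcal M$ has summable coefficients.

Apply $\mathcal C=\mathcal C^*$ to a constant vector $\alpha=\Pi\alpha$. We obtain

$$\mathcal D^*(N_1^\top\alpha)=(N_0-N_0^\top)\alpha .$$

By (14), this bounds $N_1$ except for the mean $\langle\Pi N_1\Pi\rangle=\sum_jj\langle\Pi C_j\Pi\rangle$. Put $\phi_j(\theta_0,\dots,\theta_j)=\Phi_j(\psi(\theta_0),\dots,\psi(\theta_j))$. The remaining mean equals

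$$\sum_j\sum_{i,l=0}^j(l-i)\big\langle\partial_i\partial_l\phi_j(\theta,\theta+\omega,\dots,\theta+j\omega)\big\rangle .$$

It vanishes, because summing $\partial_i\partial_l\phi_j$ over $i$ alone, or over $l$ alone, gives a derivative of a periodic function of $\theta$.

When $P=0$ and $h=0$, the operator $\mathcal M$ has constant coefficients. Its quadratic form at $(u,y)$ is the average of the Hessian $F''(0)$ evaluated on $(y,u,\mathsf Ty)$. By (6), its symbol is a uniformly positive definite trigonometric polynomial, so its inverse has summable coefficients. A Neumann series then bounds $\mathcal M^{-1}$ in $\|\cdot\|_s$ for small $P,h,Dh$. The map $\alpha\mapsto\langle\Pi\mathcal M^{-1}\alpha\rangle$ on constants $\alpha=\Pi\alpha$ is close to a positive definite matrix, so it too has a bounded inverse.

To solve the equation, first solve $\mathcal D^*u=f$. Then choose the unique $\alpha$ with $\langle\Pi\mathcal M^{-1}(u+\alpha)\rangle=0$. Finally solve $\mathcal D\zeta=\mathcal M^{-1}(u+\alpha)$. The estimate follows from (14). ∎

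**Claim 5.** For small $\|P\|$ there is a real-analytic solution of $\mathcal E(h)=0$ with $\langle\Pi h\rangle=0$ and $\|h\|_{4\sigma}\le C\|P\|$. Two such solutions satisfy

$$\|h-h'\|_\sigma\le C\big(\|P-P'\|+|\omega-\omega'|\big).$$

*Proof.* For every $h$, the average $\langle D\psi^\top\mathcal E(h)\rangle$ is the average of a $\theta$-derivative, so it vanishes. We may therefore solve $\mathcal D^*\mathcal M\mathcal D\zeta=-Z^\top\mathcal E(h)$. Claim 4 and Taylor's formula give

$$\|\mathcal E(h+Z\zeta)\|_{s-\delta}\le C\delta^{-C}\|\mathcal E(h)\|_s^2 .$$

Start from $h=0$ and $s=5\sigma$, where the error is at most $C\|P\|$, and use $\delta=\sigma2^{-l}$ at step $l\ge1$. For small $\|P\|$, the errors decrease doubly exponentially. The corrections and their derivatives sum to $O(\|P\|)$, so Claim 4 applies at every step. The limit solves $\mathcal E(h)=0$, and a real translation of $\theta$ gives $\langle\Pi h\rangle=0$.

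For the second assertion let $\xi=h'-h$. At the exact solution $h$ we have $N_0=N_1=0$. Since $\langle\Pi\xi\rangle=0$, we also have $|\langle\Pi Z^{-1}\xi\rangle|\le C\|P\|\,\|\xi\|_\sigma$. Claim 4 thus yields

$$\|\xi\|_\sigma\le C\|\mathcal E'(h)\xi\|_{2\sigma}\le C\big(\|P-P'\|+|\omega-\omega'|+\|\xi\|_{2\sigma}^2\big).$$

The three-lines inequality $\|\xi\|_{2\sigma}^2\le\|\xi\|_\sigma\|\xi\|_{3\sigma}$ lets us absorb the last term. ∎

Now take $\Phi=F_q+P(q)$, with $q=\omega+\nu$ and $|\nu|\le\sqrt\varepsilon$. The perturbation $\Phi-F_\omega$ has norm $O(\sqrt\varepsilon)$. Claim 5 gives a solution $h$ of size $O(\sqrt\varepsilon)$ that is $C$-Lipschitz in $(\omega,\nu)$.

Keeping $\Phi$ and $\psi$ fixed, define

$$\mathcal A(\omega')=\sum_j\big\langle\Phi_j(\psi(\theta),\dots,\psi(\theta+j\omega'))\big\rangle,\qquad c=\nabla\mathcal A(\omega).$$

Call $q$ *tuned* if there are $\omega\in D$ with $|q-\omega|\le\sqrt\varepsilon$ and a real-analytic $h$ with $\|h\|_{4\sigma}\le C\sqrt\varepsilon$, such that $\mathcal E(h)=0$ and $c=0$. By Montel's theorem this condition is closed, also with respect to a further continuous parameter.

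**Claim 6.** The tuned values have measure at least $0.8$.

*Proof.* Write $h=(h^\theta,h^y)$. Differentiate $\mathcal A$ with respect to $\omega'$ and to a constant added to $h^y$. Since $\mathcal E(h)=0$, this gradient is $(c,0)$.

The term $F_q$ contributes $F(h^y,(\mathsf T-1)h^\theta-\nu,\mathsf Th^y)$ to the integrand, and the mean of its argument is $(\langle h^y\rangle,-\nu,\langle h^y\rangle)$. Let $\mathcal B\succ0$ be the Hessian of $(\varphi,y)\mapsto F(y,\varphi,y)$ at zero. Then

$$(c,0)=\mathcal B\,(-\nu,\langle h^y\rangle)+\text{remainder}.$$

The remainder consists of the contribution of $P(q)$ and of terms at least quadratic in $(h,Dh,\nu)$. It has size $O(\varepsilon)$ and Lipschitz constant $O(\sqrt\varepsilon)$ in $(\omega,\nu)$. Hence

$$\Pi\mathcal B^{-1}(c,0)=-\nu+\Psi(\omega,\nu),$$

with the same bounds for $\Psi$. The left side vanishes only when $c=0$, because a diagonal block of $\mathcal B^{-1}$ is positive definite.

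By the contraction principle, $\nu=\Psi(\omega,\nu)$ has a solution $\nu(\omega)$ for every $\omega\in D$, and this solution is $C\sqrt\varepsilon$-Lipschitz. The map $\omega\mapsto\omega+\nu(\omega)$ multiplies distances by at least $1-C\sqrt\varepsilon$. Its image therefore has measure at least $0.9(1-C\sqrt\varepsilon)^d\ge0.8$. ∎

**Claim 7.** Properties (a) and (b) hold for every tuned $q$.

*Proof.* The map $(\theta,y)\mapsto\psi(\theta)+(0,y)$ is a change of coordinates close to the identity. In these coordinates good laps have $|y|\le2\sigma$. On that real domain,

$$\Phi=F_\omega+\tilde P,\qquad \sum_j(j+1)^4\|\tilde P_j\|_{C^2}\le C\sqrt\varepsilon,$$

where the $C^2$ norm is the largest partial derivative of order at most two.

Expand each $\tilde P_j(w_k,\dots,w_{k+j})$ to first order in $v_k,\dots,v_{k+j}$, holding $\theta_k$ fixed. In the coefficient of $v_{k+l}$, replace $\theta_k$ by $\theta_{k+l}-l\omega$. Together these steps cause an error of at most $C(j+1)^3\|\tilde P_j\|_{C^2}\sum_l|v_{k+l}|^2$. Summing over windows gives

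$$\tilde P[w]=\sum_k\big(a(\theta_k)+b(\theta_k)\cdot v_k\big)+O(\sqrt\varepsilon)\Big(\iota+\sum_k|v_k|^2\Big). \tag{15}$$

Here $\iota=0$ for periodic sequences. For finite sequences $\iota=1$, and we set the $\theta$-component of $v_N$ to zero.

The function $a(\theta)=\sum_j\Phi_j(\psi(\theta),\dots,\psi(\theta+j\omega))$ is analytic and of size $O(\sqrt\varepsilon)$. By (14), $a=\bar a+(\mathsf T-1)S$ with $\bar a=\langle a\rangle$ and $\|S\|_{C^2}\le C\sqrt\varepsilon$. Expanding $S(\theta_{k+1})$ about $\theta_k+\omega$ and telescoping, we may replace $a$ by $\bar a$ in (15), provided we replace $b$ by

$$\hat b=b-(\mathsf T\nabla S,\,0).$$

The sequences $(\theta+k\omega,0)$ are critical for both $\Phi$ and $F_\omega$, hence for $\tilde P$. Varying $y_k$ gives $\hat b^y=0$. Varying $\theta_k$ gives $\hat b^\theta(\theta-\omega)=\hat b^\theta(\theta)$, so $\hat b^\theta$ is constant. Its value is $\langle b^\theta\rangle=\nabla\mathcal A(\omega)=c=0$. Therefore

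$$\Phi[w]-N\bar a=F_\omega[w]+O(\sqrt\varepsilon)\Big(\iota+\sum_k|v_k|^2\Big).$$

By (6), $F_\omega[w]$ lies between constant multiples of $\sum|v_k|^2$ in the periodic case. In the finite case it is at least $\kappa\sum_{k<N}|v_k|^2$, it vanishes when all $v_k=0$, and $v_N$ is bounded. For small $\varepsilon$ this proves (a) and (b). ∎
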